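\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\MSF{{\rm MSF}}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{A simple primal-dual algorithm for \\ the maximum node-capacitated multiflow problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Hirai: in a node-capacitated network with $n$ nodes, $m$ edges, and $k$ terminals, a half-integral maximum multiflow and a half-integral optimal dual solution can be found by $O(m \log k)$ maximum submodular flow computations, each with constant-time exchange capacities. Our algorithm needs only $O(n \log k)$ such computations, which lowers the explicit running time from $O(mn^3 \log k)$ to $O(n^4 \log k)$. It represents the nodes as balls in a tree and moves the terminals apart one step at a time. The analysis uses no theory of L-convex functions, and the submodular constraints come from the spanning tree polytope of $K_4$.
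\end{abstract}

\section{Introduction}

Let $N = (V,E,S,c)$ consist of an undirected graph $(V,E)$, a set $S \subseteq V$ of {\em terminals}, and capacities $c: V \setminus S \to \ZZ_+$. Put $n := |V|$, $m := |E|$, and $k := |S| \geq 2$. We assume that no edge joins two terminals, since otherwise the problem below is unbounded. We also assume that no node is isolated, so that $n \leq 2m$.

An {\em $S$-path} has two distinct terminals as its ends and no terminal as an inner node. (Allowing inner terminals changes nothing, since such a path contains an $S$-path.) A {\em multiflow} $f = ({\cal P},\lambda)$ is a set ${\cal P}$ of $S$-paths with positive weights $\lambda(P)$ such that
\[
f(v) := \sum_{P \in {\cal P}:\ v \in V(P)} \lambda(P) \leq c(v) \quad (v \in V \setminus S).
\]
We want to maximize its {\em value} $|f| := \sum_{P \in {\cal P}} \lambda(P)$. The LP-dual asks for $w: V \setminus S \to \RR_+$ that minimizes $\sum_v c(v) w(v)$ subject to
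\begin{equation}\label{eqn:dual}
w(P) := \sum_{v \in V(P) \setminus S} w(v) \geq 1 \quad \mbox{for every $S$-path $P$}.
\end{equation}
We call $f$ or $w$ {\em half-integral} if $2\lambda$ or $2w$, respectively, takes integer values.

Both problems have half-integral optima. This is due to Garg, Vazirani, and Yannakakis~\cite{GVY04} for the dual, and to Pap~\cite{Pap07,Pap08} for the primal. Pap also obtained strong polynomiality through the ellipsoid method. Combinatorial algorithms for unit capacities appear in~\cite{Babenko10,BA17,IYY18}, and Babenko and Karzanov~\cite{BK08} gave a weakly polynomial one for general capacities.

The first combinatorial strongly polynomial algorithm is due to Hirai~\cite{Hirai18}. It runs in $O((m \log k)\, \MSF(n,m,1))$ time. Here $\MSF(n,m,\gamma)$ is the time needed to find an integral maximum submodular flow on $n$ nodes and $m$ arcs when one exchange capacity costs time $\gamma$. As in~\cite{Hirai18}, constant factors in the arguments of $\MSF$ are suppressed. The only proof of this bound known to us is the original one, which rests on discrete convex analysis on Euclidean buildings. That approach is surveyed in~\cite{Hirai17} and extended to minimum-cost multiflows in~\cite{HI19}.

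In this paper we give an elementary proof, with $n$ in place of the factor $m$.

\begin{Thm}\label{thm:main}
A half-integral maximum multiflow and a half-integral optimal dual solution can be computed in $O((n \log k)\, \MSF(n,m,1))$ time.
\end{Thm}

Since $n \leq 2m$, this contains \cite[Theorem 1.1]{Hirai18}. With the $O(n^3 \gamma)$-time submodular flow algorithm of Fujishige and Zhang~\cite{FZ92}, we obtain a combinatorial $O(n^4 \log k)$-time algorithm. The proof uses only textbook facts on flows and base polytopes. In particular, it reproves both half-integrality theorems.

\paragraph{Applications.}
The faster algorithm can be used in both applications discussed in~\cite{Hirai18}. The support of the dual solution is a $2$-approximate minimum node-multiway cut~\cite{GVY04}. The primal solution is the starting point of Pap's algorithm for maximum integral multiflows~\cite{Pap07,Pap08}.

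\paragraph{Outline.}
We keep Hirai's geometric setting. The nodes are represented by balls in a tree, and the balls of adjacent nodes must be close to each other~\cite{Hirai13}. From~\cite{Hirai18} we take the tree of maximum degree three, the double covering network with a submodular constraint on six elements, a parity observation, and the idea of rounding by the pigeonhole principle. We prove everything we need about them.

In~\cite{Hirai18} the terminals are fixed far apart, and the dual objective is minimized by steepest descent. To bound the number of iterations, one proves that the objective is L-convex, that steepest descent follows a geodesic to the optimum, and that a suitably normalized minimum cut gives a steepest direction.

We avoid all three steps. We start with all balls at the root, where optimality is trivial, and move every terminal one step outward in each iteration. A minimum cut tells the other balls how to follow, by a single formula. The dual objective grows by no more than the primal one, so weak duality shows that optimality is kept. The number of iterations is then just the distance the terminals travel. Raising a parameter in this way is the primal-dual method of Ford and Fulkerson~\cite{FF62}. Karzanov~\cite{Kar79,Kar94} introduced a parametric problem and the double covering network for edge-capacitated multiflows; see~\cite{BK12} for a node-capacitated version solved by linear programming.

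A further simplification concerns the six-element submodular function, which in~\cite{Hirai18} was found by computer and verified case by case. We observe that it is the rank function of $K_4$, up to scaling and translation.

Section~\ref{sec:pre} contains this observation and the facts on submodular flows. Section~\ref{sec:multiflow} sets up the duality and shows that a distance of $O(n \log k)$ is enough. Section~\ref{sec:algo} presents the algorithm.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation.}
We write $\RR_+$ and $\ZZ_+$ for the nonnegative reals and integers. For $z \in \RR^U$ and any set $X$, let $z(X) := \sum_{x \in X \cap U} z(x)$. The indicator function of $X$ is $\chi_X$.

\subsection{Submodular flow}

We refer to~\cite{FujiBook,FI00} for the following facts. An {\em integral base polytope} is a set
\[
Q = \{ z \in \RR^U \mid z(X) \leq \rho(X)\ (X \subseteq U),\ z(U) = \rho(U) \},
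\]
where $\rho: 2^U \to \ZZ$ is submodular and $\rho(\emptyset) = 0$. One has $\rho(X) = \max_{z \in Q} z(X)$. The convex hull of the bases of a matroid is an example. The class is closed under scaling by nonnegative integers, translation by integer vectors, direct products, passing to a nonempty face, and deleting a constant coordinate. For $z \in Q$ and distinct $x,y \in U$, the {\em exchange capacity} $\kappa(z;x,y)$ is the largest $\epsilon$ with $z + \epsilon(\chi_{\{x\}} - \chi_{\{y\}}) \in Q$.

Let ${\cal D}$ be a directed network on $U \cup \{\sigma,\tau\}$ with source $\sigma$, sink $\tau$, and capacities in $\ZZ_+ \cup \{\infty\}$. Let $Q \subseteq \RR^U$ be an integral base polytope on which $z(U) = 0$. For a function $\varphi$ on the arcs, let $\nabla \varphi \in \RR^U$ be inflow minus outflow. We call $\varphi \geq 0$ a {\em flow} if it obeys the capacities and $\nabla \varphi \in Q$. Its {\em value} $|\varphi|$ is the net outflow of $\sigma$. In all our networks the values are bounded above.

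The {\em residual graph} of $\varphi$ consists of the unsaturated arcs, the reverses of the arcs with positive flow, and the {\em exchange arcs} $xy$ with $\kappa(\nabla \varphi;x,y) > 0$. Let $X_\varphi$ be the set of nodes reachable from $\sigma$ in this graph. The max-flow min-cut theorem reads as follows.

\begin{Thm}[{see \cite[Section 5.5]{FujiBook}}]\label{thm:mfmc}
Suppose that $0 \in Q$. Then there is an integral maximum flow. Every maximum flow $\varphi$ satisfies $\tau \notin X_\varphi$ and
\[
|\varphi| = (\mbox{\rm total capacity of the arcs leaving $X_\varphi$}) + \max_{z \in Q} z(X_\varphi).
\]
\end{Thm}

Our polytopes need not contain $0$. This is handled by the usual two-phase method.

\begin{Lem}\label{lem:twophase}
Suppose that all capacities are infinite, that a flow exists, and that an integer point $z^0 \in Q$ is given. Then two maximum submodular flow computations yield an integral flow $\varphi$ with
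\begin{equation}\label{eqn:cut}
\tau \notin X_\varphi, \qquad |\varphi| = \max_{z \in Q} z(X_\varphi).
\end{equation}
\end{Lem}
\begin{proof}
Merge $\sigma$ and $\tau$ into one node at which flow is conserved, and replace $Q$ by $Q - z^0$. Add a new source with an arc of capacity $-z^0(x)$ to each $x$ with $z^0(x) < 0$. Add a new sink with an arc of capacity $z^0(x)$ from each $x$ with $z^0(x) > 0$. The flows saturating all new arcs correspond exactly to the flows of ${\cal D}$. Since one exists, an integral maximum flow gives an integral flow $\varphi^0$ of ${\cal D}$.

Now return to ${\cal D}$. Add the reverse of each arc, with the $\varphi^0$-value of that arc as its capacity, and replace $Q$ by $Q - \nabla \varphi^0$. Find an integral maximum flow $\psi$. Augmenting $\varphi^0$ by $\psi$ gives an integral flow $\varphi$ of ${\cal D}$ with $X_\varphi = X_\psi =: X$, so $\tau \notin X$. No arc of ${\cal D}$ leaves $X$. Let $\eta$ be the total $\varphi^0$-value of the arcs entering $X$. Then $|\varphi^0| = \nabla \varphi^0(X) - \eta$, and Theorem~\ref{thm:mfmc} gives $|\psi| = \eta + \max_{z \in Q} z(X) - \nabla \varphi^0(X)$. Add these two equations.
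\end{proof}

\subsection{The polytope of a node}

Think of a node of capacity $c \in \ZZ_+$ with three directions $1,2,3$. An amount $a_i$ enters and an amount $b_i$ leaves through direction $i$. Every path will be routed in both orientations, and may not leave through the direction by which it entered. This leads to the system
\begin{equation}\label{eqn:node}
F := \sum_i a_i = \sum_i b_i \leq 2c, \qquad 0 \leq a_i, b_i \leq c, \qquad a_i + b_i \leq F \quad (i = 1,2,3).
\end{equation}

\begin{Lem}\label{lem:K4}
\begin{itemize}
\item[{\rm (1)}] The vectors $(a,-b)$ satisfying {\rm (\ref{eqn:node})} form an integral base polytope.
\item[{\rm (2)}] For every integral solution of {\rm (\ref{eqn:node})} there are $\mu_{ij} \in \ZZ_+$ $(i \neq j)$ with $\sum_{j \neq i} \mu_{ij} = a_i$ and $\sum_{i \neq j} \mu_{ij} = b_j$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). In the complete graph $K_4$ on $\{0,1,2,3\}$, give edge $0i$ the weight $c - b_i$, and give the edge disjoint from it the weight $a_i$. Then (\ref{eqn:node}) says exactly that all weights lie in $[0,c]$, that they sum to $3c$, and that each of the four triangles has weight at most $2c$. By Edmonds' theorem~\cite{Edmonds71}, this describes $c$ times the spanning tree polytope of $K_4$. Our polytope is an integer translate of it.

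(2). This is a transportation problem, and Hall's condition holds. A single row $i$ can use columns of total demand $F - b_i \geq a_i$, and two or more rows can use all columns.
\end{proof}

The polytope in (1) is the base polytope of the function $\varDelta^*_c$ in~\cite{Hirai18}, which is credited there to Y.~Iwamasa.

\section{Node-capacitated multiflow}\label{sec:multiflow}

\subsection{Duality}

Let $D := \lceil \log_2 k \rceil \geq 1$. Give the terminals distinct binary words of length $D$, and extend each word by infinitely many zeros. The word of $s$ defines a ray $R_s$ from the root $o$ of the infinite binary tree. Let $\varGamma$ be the union of these $k$ rays. Every vertex of $\varGamma$ has degree two or three; for $o$ this follows from $k > 2^{D-1}$.

We regard each edge of $\varGamma$ as a segment of length one. For points $x,y$ of $\varGamma$, let $[x,y]$ be the path between them and $d(x,y)$ its length. The {\em depth} of $x$ is $|x| := d(o,x)$. Let $q_s(t)$ be the point of depth $t$ on $R_s$. A point of depth at least $D$ lies on only one of the rays.

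The {\em directions} at a point $x$ are the two or three components of $\varGamma \setminus \{x\}$. A walk in a tree is shortest if and only if it never turns back. Thus, for points $y_0,\ldots,y_l$ with consecutive points distinct, we have:
\begin{itemize}
\item[($*$)] $d(y_0,y_l) = \sum_{h=1}^{l} d(y_{h-1},y_h)$ if and only if $y_{h-1}$ and $y_{h+1}$ lie in different directions at $y_h$ for all $0 < h < l$. In this case $y_0,\ldots,y_l$ are distinct and lie on $[y_0,y_l]$ in this order.
\end{itemize}

For $t \in \ZZ_+$, a {\em $t$-potential} $(p,r)$ assigns to each node $v \in V$ a center $p_v \in \varGamma$ and a radius $r_v \geq 0$ such that:
\begin{itemize}
\item[(p1)] $2r_v$ and $|p_v| + r_v$ are integers.
\item[(p2)] Every edge $uv \in E$ has {\em gap} $g(uv) := d(p_u,p_v) - r_u - r_v \leq 4$.
\item[(p3)] $(p_s,r_s) = (q_s(t),0)$ for every terminal $s$.
\end{itemize}
By (p1), $p_v$ is a vertex of $\varGamma$ if $r_v$ is an integer, and is the midpoint of an edge otherwise. For $y \in \varGamma$ we put
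\[
e_v(y) := d(p_v,y) - r_v,
\]
so that $g(uv) \leq e_u(y) + e_v(y)$, with equality for $y \in [p_u,p_v]$.

An edge is {\em tight} if its gap is $4$. If $g(uv) > 0$, the {\em direction of $uv$ at $v$} is the direction at $p_v$ that contains $p_u$. A multiflow $f = ({\cal P},\lambda)$ is {\em compatible} with $(p,r)$ if:
\begin{itemize}
\item[(o1)] The paths in ${\cal P}$ use only tight edges.
\item[(o2)] At each inner node of a path in ${\cal P}$, the two edges of the path have different directions.
\item[(o3)] $f(v) = c(v)$ whenever $r_v > 0$.
\end{itemize}
Writing $s_P,s'_P$ for the ends of $P$, define
\[
W_t(f) := \sum_{P \in {\cal P}} \lambda(P) \left( d(q_{s_P}(t), q_{s'_P}(t)) - 4|E(P)| \right).
\]
The next lemma is the easy half of the duality in~\cite{Hirai13}.

\begin{Lem}\label{lem:weak}
For every multiflow $f$ and every $t$-potential $(p,r)$, we have $W_t(f) \leq 2 \sum_{v \in V \setminus S} c(v) r_v$. Equality holds if and only if $f$ is compatible with $(p,r)$.
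\end{Lem}
\begin{proof}
For $P \in {\cal P}$, conditions (p2) and (p3) give
\[
d(q_{s_P}(t), q_{s'_P}(t)) \leq \sum_{uv \in E(P)} d(p_u,p_v) \leq 4|E(P)| + 2 \sum_{v \in V(P) \setminus S} r_v.
\]
The second inequality is an equality exactly when $P$ satisfies (o1). Given this, by ($*$), the first is an equality exactly when $P$ satisfies (o2). Summing with weights $\lambda(P)$, we get $W_t(f) \leq 2\sum_v f(v) r_v \leq 2 \sum_v c(v) r_v$. The last inequality is an equality exactly when (o3) holds.
\end{proof}

\subsection{Rounding}

Once the terminals are far enough from the root, compatibility implies optimality for the original problem. Let $T := 28nD$.

\begin{Prop}\label{prop:round}
Let $f$ be compatible with a $T$-potential $(p,r)$. Then $f$ is a maximum multiflow, and $(p,r)$ yields a half-integral optimal dual solution $w$.
\end{Prop}
\begin{proof}
Choose an integer $\theta \in [D,T]$ that differs by more than $2D+2$ from each of the $3n$ numbers
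\[
|p_v| + r_v, \quad |p_v| - r_v, \quad r_v - |p_v| \qquad (v \in V).
\]
This is possible, since at most $3n(4D+5) \leq 27nD$ integers are excluded. Put $x_s := q_s(\theta)$ for $s \in S$. Say that $v$ {\em covers} $x_s$ if $e_v(x_s) < 0$. Then $r_v > 0$, so $v$ is not a terminal and $f(v) = c(v)$. Define
\[
w(v) := \tfrac{1}{2} \min \bigl\{ 2,\ |\{ s \in S \mid \mbox{$v$ covers $x_s$} \}| \bigr\} \quad (v \in V \setminus S).
\]
We first show that, for all $v \in V$ and $s \in S$:
\begin{itemize}
\item[(a)] If $v$ does not cover $x_s$, then $e_v(x_s) > 2$.
\item[(b)] If $v$ covers $x_s$ and $p_v$ lies on a ray other than $R_s$, then $v$ covers $x_{s'}$ for all $s' \in S$.
\end{itemize}
Let $h$ be the length of $[o,p_v] \cap [o,x_s]$, so that $e_v(x_s) = \theta + |p_v| - r_v - 2h$. Suppose $h \geq D$. Then $p_v$ lies only on $R_s$, so (b) is void. Also $h = \min\{|p_v|,\theta\}$, so $e_v(x_s)$ is $\theta - (|p_v| + r_v)$ or $(|p_v| - r_v) - \theta$, and (a) follows from the choice of $\theta$. Suppose $h < D$. If $\theta > r_v - |p_v|$, then $e_v(x_s) > 2D + 2 - 2h > 2$. Otherwise $\theta + |p_v| < r_v$, and $v$ covers every $x_{s'}$. This proves (a) and (b).

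Let $P$ be any $S$-path, with ends $s,s'$. As $x_s \in [p_s,p_{s'}]$, some edge $uv$ of $P$ has $x_s \in [p_u,p_v]$. Then $e_u(x_s) + e_v(x_s) = g(uv) \leq 4$, so $u$ or $v$ covers $x_s$ by (a). Likewise some node of $P$ covers $x_{s'}$. Hence $w(P) \geq 1$, and $w$ satisfies (\ref{eqn:dual}).

Now let $P$ be a path of $f$. By (o1), (o2), and ($*$), distinct nodes $u,v$ of $P$ satisfy $d(p_u,p_v) \geq r_u + r_v + 4$. So each of $x_s,x_{s'}$ is covered by only one node of $P$. Moreover, all centers of $P$ lie on $R_s \cup R_{s'}$. By (b), a node of $P$ that covers a third point $x_{s''}$ also covers both $x_s$ and $x_{s'}$. Hence $w(P) = 1$. It follows that
\[
|f| = \sum_{P \in {\cal P}} \lambda(P) w(P) = \sum_v f(v) w(v) = \sum_v c(v) w(v).
\]
By weak LP duality, both $f$ and $w$ are optimal.
\end{proof}

\section{Algorithm}\label{sec:algo}

We first express compatible multiflows as submodular flows. We then use a minimum cut to pass from $t$ to $t+1$.

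\subsection{Double covering network}

Let $(p,r)$ be a $t$-potential. The network ${\cal D}_{p,r}$ has a source $\sigma$, a sink $\tau$, and the following nodes, arcs, and constraints.
\begin{itemize}
\item For a nonterminal $v$ and a direction $i$ at $p_v$, there are an {\em entrance} $v_i^+$ and an {\em exit} $v_i^-$. Let $U_v$ be the set of these four or six nodes. For a terminal $s$, put $s_i^- := \sigma$ and $s_i^+ := \tau$ for every direction $i$.
\item A tight edge $uv$, with direction $i$ at $u$ and direction $j$ at $v$, gives two arcs $u_i^- v_j^+$ and $v_j^- u_i^+$ of infinite capacity.
\item For a nonterminal $v$, let $Q_v$ consist of all $z \in \RR^{U_v}$ such that $a_i := z(v_i^+)$ and $b_i := -z(v_i^-)$ satisfy (\ref{eqn:node}) with $c = c(v)$, and such that $F = 2c(v)$ if $r_v > 0$. If $p_v$ has only two directions, we read $a_3 = b_3 = 0$. Let $Q := \prod_{v \in V \setminus S} Q_v$.
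\end{itemize}
Each $Q_v$ is a face of the polytope in Lemma~\ref{lem:K4}, possibly with two zero coordinates deleted. The following properties are immediate.
\begin{itemize}
\item[(q1)] For distinct directions $i,j$, the set $Q_v$ contains the vector with $a_i = a_j = b_i = b_j = c(v)$ and all other entries zero. If $r_v = 0$, it also contains $0$.
\item[(q2)] If $p_v$ is a midpoint, then $Q_v$ is a single point, since $r_v > 0$ and there are only two directions.
\end{itemize}
Thus $Q$ is an integral base polytope with a known integer point. Since $z(U_v) = 0$ on $Q$, an exchange capacity can be positive only within one set $U_v$. There it is computed in constant time from (\ref{eqn:node}). Flow values are at most $2\sum_v c(v)$.

\begin{Lem}\label{lem:flow}
\begin{itemize}
\item[{\rm (1)}] If some multiflow is compatible with $(p,r)$, then ${\cal D}_{p,r}$ has a flow.
\item[{\rm (2)}] From an integral flow $\varphi$ of ${\cal D}_{p,r}$ one obtains, in $O(nm)$ time, a half-integral multiflow $f_\varphi$ that is compatible with $(p,r)$ and has value $|\varphi|/2$.
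\end{itemize}
\end{Lem}
\begin{proof}
(1). Route each path $P$ of a compatible multiflow $f$ in both orientations, each with weight $\lambda(P)$. By (o1) the required arcs exist. At a nonterminal $v$ we get $F = 2f(v)$, and $a_i = b_i \leq f(v)$ by (o2). Together with (o3), this gives a point of $Q_v$.

(2). At each nonterminal $v$, add arcs $v_i^+ v_j^-$ $(i \neq j)$ carrying the amounts $\mu_{ij}$ of Lemma~\ref{lem:K4}(2). This turns $\varphi$ into an ordinary integral $(\sigma,\tau)$-flow. Decompose it, in $O(nm)$ time, into paths and cycles with positive integer weights. Each of them traces a walk in $N$ satisfying (o1) and (o2). By ($*$), the centers along this walk are distinct. So there are no cycles, and every walk is an $S$-path. Halve the weights, adding those of repeated paths. The load of $v$ becomes $F/2 \leq c(v)$, with equality if $r_v > 0$.
\end{proof}

\subsection{Primal-dual algorithm: moving the terminals}

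Let $\varphi$ be an integral flow of ${\cal D}_{p,r}$ satisfying (\ref{eqn:cut}), and put $X := X_\varphi$. For $v \in V$ and a direction $i$ at $p_v$, define
\[
\xi_i(v) := \chi_X(v_i^+) - \chi_X(v_i^-) \in \{-1,0,1\}.
\]
For a terminal this is always $-1$. No arc leaves $X$, so
\begin{equation}\label{eqn:xi}
\xi_i(u) + \xi_j(v) \geq 0 \quad \mbox{for every tight edge $uv$ with directions $i$ at $u$ and $j$ at $v$}.
\end{equation}

The plan is to let the ball of $v$ advance by at least $\xi_i(v)$ in direction $i$. We define $(p',r')$ as follows. For a terminal $s$, let $(p'_s,r'_s) := (q_s(t+1),0)$. For a nonterminal $v$, number the directions so that $\xi_1(v) \geq \xi_2(v) \geq \cdots$, and put
\[
\alpha := \frac{\xi_1(v) + \xi_2(v)}{2}, \qquad \beta := \frac{\xi_1(v) - \xi_2(v)}{2}.
\]
If $r_v = 0$ and $\alpha < 0$, call $v$ {\em idle} and let $(p'_v,r'_v) := (p_v,r_v)$. Otherwise let
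\begin{equation}\label{eqn:move}
r'_v := r_v + \alpha, \qquad p'_v := \mbox{the point reached from $p_v$ by going distance $\beta$ in direction $1$}.
\end{equation}

\begin{Prop}\label{prop:step}
The pair $(p',r')$ is a well-defined $(t+1)$-potential, and $f_\varphi$ is compatible with it.
\end{Prop}

We postpone the proof and state the algorithm.

\begin{description}
\item[Algorithm:] Primal-dual algorithm.
\item[Input:] A network $N = (V,E,S,c)$.
\item[Output:] A half-integral maximum multiflow and a half-integral optimal dual solution.
\item[Step 0:] Let $t \leftarrow 0$, and $(p_v,r_v) \leftarrow (o,0)$ for all $v \in V$.
\item[Step 1:] Build ${\cal D}_{p,r}$. Find an integral flow $\varphi$ satisfying (\ref{eqn:cut}) by Lemma~\ref{lem:twophase}.
\item[Step 2:] If $t = T$, output $f_\varphi$ and the function $w$ of Proposition~\ref{prop:round}; stop.
\item[Step 3:] Let $(p,r) \leftarrow (p',r')$ and $t \leftarrow t+1$, and go to Step 1.
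\end{description}

\paragraph{Proof of the main result (Theorem~\ref{thm:main}).}
Whenever Step 1 begins, $(p,r)$ is a $t$-potential with a compatible multiflow. For $t = 0$ the empty multiflow will do, and for $t > 0$ this is Proposition~\ref{prop:step}. So ${\cal D}_{p,r}$ has a flow by Lemma~\ref{lem:flow}(1), and Lemma~\ref{lem:twophase} applies. The output is half-integral and optimal by Lemma~\ref{lem:flow}(2) and Proposition~\ref{prop:round}.

Store a point of $\varGamma$ as its depth together with a ray through it. Tabulate the top $D$ levels of $\varGamma$ and the lengths of all $R_s \cap R_{s'}$ in $O(k^2 \log k)$ time. Distances, directions, and moves then take constant time. The network ${\cal D}_{p,r}$ has $O(n)$ nodes and $O(m)$ arcs; parallel arcs at $\sigma$ or $\tau$ may be discarded. So an iteration costs two submodular flow computations and $O(m)$ further time, including the search for $X_\varphi$. There are $T + 1 = O(n \log k)$ iterations.

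The multiflow $f_\varphi$ is computed only in the last iteration, in $O(nm)$ time. Finding $\theta$ and $w$ takes $O(nk)$ time. Since $\MSF(n,m,1) = \Omega(m)$, the total time is $O((n \log k)\, \MSF(n,m,1))$. \qed

\paragraph{Proof of Proposition~\ref{prop:step}.}
{\em Parity.} By (p1), going distance $r_v$ from $p_v$ in direction $i$ leads to a vertex of $\varGamma$. The parity of its depth depends only on $v$ and $i$. Call the direction $i$ of $v$, and the nodes $v_i^+$ and $v_i^-$, {\em active} if this depth is congruent to $t$ modulo $2$. We note three facts.
\begin{itemize}
\item If $p_v$ is a vertex, then all or none of its directions are active. For a terminal all are, so $\sigma$ and $\tau$ are active.
\item If $p_v$ is a midpoint, then exactly one of its two directions is active.
\item Let $g(uv) > 0$. For the directions of $uv$ at $u$ and at $v$, the two vertices can be taken on $[p_u,p_v]$, at distance $g(uv)$ from each other. So $g(uv)$ is an integer, and it is odd if and only if exactly one of these two directions is active.
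\end{itemize}
Tight edges have even gap. By (q2), an exchange arc lies in a set $U_v$ for which $p_v$ is a vertex. Hence no residual arc joins an active node to an inactive one, and $X$ contains only active nodes. Therefore
\begin{equation}\label{eqn:inactive}
\xi_i(v) = 0 \quad \mbox{for every inactive direction $i$ of $v$}.
\end{equation}

{\em Conditions {\rm (p1)} and {\rm (p3)}.} Only nodes updated by (\ref{eqn:move}) need attention. We always have $|\alpha|, \beta \leq 1$. If $p_v$ is a midpoint, then $|\alpha| = \beta \leq 1/2$ by (\ref{eqn:inactive}). So the center moves within a single edge of $\varGamma$, and $p'_v$ is well defined. These bounds also give $r'_v \geq 0$, since $v$ is not idle. Finally, $2\alpha$ is an integer, and $|p_v| + r_v$ changes by $\alpha \pm \beta \in \{\xi_1(v),\xi_2(v)\}$.

{\em Condition {\rm (p2)}.} Let $e'_v$ and $g'$ refer to $(p',r')$. We claim that, for every $v \in V$,
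\begin{align}
e'_v(y) &\leq e_v(y) + 1 && \mbox{for all $y \in \varGamma$}, \label{eqn:crude} \\
e'_v(y) &\leq e_v(y) - \xi_i(v) && \mbox{if $y$ lies in direction $i$ at $p_v$ and $d(p_v,y) \geq 1$}. \label{eqn:fine}
\end{align}
A terminal moves by one and has $\xi_i(v) = -1$, so both bounds hold. An idle node does not move, and $\alpha < 0$ forces $\xi_i(v) \leq 0$ for all $i$. For any other node, $e'_v(y) - e_v(y) \leq \beta - \alpha = -\xi_2(v)$ for all $y$. This gives (\ref{eqn:crude}), and (\ref{eqn:fine}) for $i \neq 1$. In (\ref{eqn:fine}) with $i = 1$, the center moves toward $y$, so $e'_v(y) - e_v(y) = -\beta - \alpha = -\xi_1(v)$. The claim follows.

Now let $uv \in E$, and let $y$ be the point halfway between $p_u$ and $p_v$. Then
\[
g(uv) = e_u(y) + e_v(y), \qquad g'(uv) \leq e'_u(y) + e'_v(y).
\]
If $g(uv) \leq 2$, then $g'(uv) \leq 4$ by (\ref{eqn:crude}). Otherwise $g(uv) \in \{3,4\}$, and (\ref{eqn:fine}) gives
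\[
g'(uv) \leq g(uv) - \xi_i(u) - \xi_j(v),
\]
where $i$ and $j$ are the directions of $uv$ at $u$ and $v$. If $g(uv) = 4$, the right side is at most $4$ by (\ref{eqn:xi}). If $g(uv) = 3$, one of the two directions is inactive, and the right side is at most $4$ by (\ref{eqn:inactive}). Thus $(p',r')$ is a $(t+1)$-potential.

{\em Compatibility.} Put $f := f_\varphi$. Using (q1), choose $z \in Q$ as follows. On $U_v$ take $0$ if $v$ is idle, and the vector for the directions $1,2$ otherwise. In both cases $z(X \cap U_v) = 2c(v)(r'_v - r_v)$. So (\ref{eqn:cut}) gives
\[
2 \sum_v c(v) (r'_v - r_v) = z(X) \leq |\varphi| = 2|f|.
\]
Since $f$ is compatible with $(p,r)$, the ends $s,s'$ of each of its paths have $q_s(t) \neq q_{s'}(t)$ by ($*$). The distance between these two points therefore grows by exactly $2$ when $t$ grows by $1$. By the equality case of Lemma~\ref{lem:weak} for $(p,r)$,
\[
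W_{t+1}(f) = W_t(f) + 2|f| = 2 \sum_v c(v) r_v + 2|f| \geq 2 \sum_v c(v) r'_v.
\]
Lemma~\ref{lem:weak} for $(p',r')$ now shows that equality holds and that $f$ is compatible with $(p',r')$. \qed

\end{document}
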